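# Memorization Threshold of Local Renormalization Group Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locality is a known safeguard against memorization: a model that sees only small patches cannot tell which training example the rest of its sample is following. Renormalization group flow matching (RGFM) was designed to give local models global coherence, and we ask whether it also gives them global memory. We determine what the exact minimizer of the local RGFM objective generates from $n$ training examples. The data are nearly massless, uniformly convex gradient fields on $L^d$ sites, $d\ge2$, and the buffer width at RG scale $\Lambda$ is $R/\Lambda$. If $\ln n$ lies below the information carried by one patch at every scale, the sampler reproduces a single training example across the system. If it lies above, the sampler produces a fresh draw from the data distribution. Both statements hold in total variation at a fixed ultraviolet cutoff. For the free field they meet at a sharp threshold, which is $\ln n=\pi R^2/12$ in two dimensions. They apply to any $k$ sites once $R\gtrsim\ln k+\ln\ln(nL)$. Thus logarithmic patches memorize training sets of any polynomial size, while doubly logarithmic patches learn all few-site marginals from $\exp[O((\ln\ln L)^d)]$ examples. No locality or Lipschitz property of the flow is assumed.

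## I. Introduction

### A. Background

Diffusion and flow-based models [2,3] are trained on finitely many examples, and the unconstrained minimizer of their objective returns those examples. Avoiding this collapse at a fixed noise level takes a training set that is exponentially large in the dimension [4]. Locality offers a way out. When each site sees only a small neighborhood, distant regions can follow different training examples, and the output is a mosaic that coincides with none of them [5,6].

The same lack of coordination keeps local models from producing long-range structure. Masuki and Ashida [1] addressed this problem with renormalization group flow matching (RGFM), which reverses the Polchinski flow [7] using patches that grow with the running length $\Lambda^{-1}$. Under quasi-locality assumptions, they proved that buffers of width $O(\Lambda^{-1}\ln(L/\varepsilon))$ reproduce the data distribution to accuracy $\varepsilon$. Their theorem concerns the velocity field of the true distribution. With a finite training set, a mechanism that passes global structure from coarse to fine scales might also pass down the identity of a training example. What, then, does local RGFM generate from $n$ examples?

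The closest earlier result is due to Hunt, Kamb, and Ganguli [8]. They showed that the posterior over training examples, given a noisy patch, concentrates when the mutual information of the patch exceeds $\ln n$. They also found that the relevant information does not grow with the image size for scale-invariant spectra. Their criterion describes one patch at one noise level of the forward process. It does not identify the law produced by the reverse dynamics, in which overlapping patches interact over many scales. Concentrated posteriors could still give a mosaic, and diffuse ones could give a biased sample.

Error bounds for marginals of local samplers have been obtained for well-conditioned log-concave data [9] and for video models [10]. The fields considered here have condition number of order $L^2$. The sample complexity of a parametric multiscale learner has been studied for the Ising cycle [11].

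### B. Summary of the main results

We identify the generated law on both sides of the transition. Write the buffer width as $l_B=R/\Lambda$.

*Memorization theorem (informal).—For free-field data there is an explicit constant $i_d$ with the following property. Consider any $k$ sites, and let $R\gtrsim\ln k+\ln\ln(nL)$. On these sites, the output of local RGFM is close in total variation to*

$$
\begin{cases}
\text{one randomly chosen training example}, & \ln n<(1-\delta)\,i_d\,(2R)^d,\\
\text{a fresh sample of the data}, & \ln n>(1+\delta)\,i_d\,(2R)^d,
\end{cases}
$$

*each observed at a cutoff that is independent of $L$.*

For non-Gaussian gradient fields the same two conclusions hold, with two explicit constants in place of $i_d$.

The proof rests on a causal-cone bound. The error of a marginal is a sum over $O(\ln L)$ scales, with only polylogarithmically many contributions from each. For a fixed number of sites, this reduces the sufficient buffer of Ref. [1] from $\Lambda^{-1}\ln L$ to $\Lambda^{-1}\ln\ln L$. We show that the nonlinear empirical drift has the regularity this bound requires. We then compare the sampler with two different exact flows. Below the threshold the comparison uses Shannon's random-coding argument [12]. Above it, the comparison uses the truncation argument of channel resolvability and importance sampling [13,14].

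Section II defines the sampler and states the results. Section III proves the causal-cone bound, and Sec. IV proves the memorization theorem. Section V discusses its scope. Standard inequalities and technical proofs are collected in the Appendices.

## II. Local RGFM with a finite training set

### A. RG diffusion and the local sampler

Let $\Omega=(\mathbb Z/L\mathbb Z)^d$ with $d\ge2$ and $L\ge16$. We write $|x-z|$ for the sup-distance and $\nabla_ef$ for the difference of $f$ across an edge $e$. Let $\omega=-\nabla^2+m^2$, with the nearest-neighbor Laplacian and $m=1/L$. We use $s=\Lambda^{-2}$ as the flow parameter and set

$$
P=P_s=e^{-s\omega/2},\qquad N=\frac{1-e^{-s\omega}}{\omega},\qquad Q=N^{-1}-\omega=PN^{-1}P,\qquad W=N^{-1}P. \tag{1}
$$

Note that $s^{-1}\preceq N^{-1}\preceq\omega+s^{-1}$.

The RG diffusion of Ref. [1] maps a configuration $\sigma$ to $\phi=P\sigma+\xi$, where $\xi\sim\mathcal N(0,N)$. If $\sigma$ has law $q$, we denote the law of $\phi$ by $q_s$ and define

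$$
b^q(\phi)=\omega\phi+\nabla\ln q_s(\phi)=-Q\phi+W\,\mathbb E_q[\sigma\mid\phi]. \tag{2}
$$

The RGFM velocity is $-b^q/(\Lambda^2\tau)$, where $\tau$ is the time scale of the RG schedule. The generative SDE of Ref. [1, Sec. IV D] becomes

$$
dX=\left[-\tfrac12\omega X+b(X)\right]du+d\mathsf B_u,\qquad du=-ds, \tag{3}
$$

where $\mathsf B$ is a standard Brownian motion. With $b=b^q$, it has marginals $q_s$.

We use single-site target regions and buffer width $R\sqrt s$. The minimizer of the patchwise objective is the conditional expectation [1, Sec. IV B]

$$
\hat b^q_x=\mathbb E_{q_s}[\,b^q_x\mid\phi_U],\qquad U=U_s(x)=\{z:|z-x|\le R\sqrt s\}. \tag{4}
$$

For $s\ge s_1:=(L/2R)^2$, the patch is all of $\Omega$ and the drift is exact. Starting from the Gaussian end of the flow is therefore the same as starting at $s_1$ from $q_{s_1}$.

**Definition II.1.** *Local sampler.—* Let $\sigma^1,\dots,\sigma^n$ be independent samples of a data distribution $p$, and let $p^{\rm emp}$ be their empirical measure. Fix a cutoff $s_0\in[1,s_1]$. Run Eq. (3) with drift $\hat b^{\rm emp}$, starting from $p^{\rm emp}_{s_1}$. We denote the law at $s_0$ by $p^{\rm loc}$.

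Perfect memorization corresponds to $p^{\rm loc}=p^{\rm emp}_{s_0}$, and perfect generalization to $p^{\rm loc}=p_{s_0}$.

### B. Data distributions and patch information

**Assumption II.1.** *Gradient fields.—* The data distribution is $p\propto e^{-S}$, where

$$
S(\sigma)=\sum_eV(\nabla_e\sigma)+\sum_xV(m\sigma_x), \tag{5}
$$

and $V$ is smooth and even with $0<1/\theta_+\le V''\le1/\theta_-$.

It follows that $\mathbb E\sigma=0$ and $\omega/\theta_+\preceq\operatorname{Hess}S\preceq\omega/\theta_-$. The choice $V(t)=t^2/2\theta$ gives the free field $\mathcal N(0,\theta\omega^{-1})$. Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and $\theta_\pm$.

**Definition II.2.** *Patch information.—* We set

$$
\iota(\sigma,\phi_U)=\ln\frac{p_s(\phi_U\mid\sigma)}{p_s(\phi_U)},\qquad I_s=\mathbb E\,\iota, \tag{6}
$$

where the expectation is under the joint law of $\sigma\sim p$ and $\phi$. By translation invariance, $I_s$ does not depend on $x$. Its infimum and supremum over $s\in[s_0,s_1]$ are denoted by $I_{\min}$ and $I_{\max}$.

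### C. Main theorems

For nonempty $\Gamma\subset\Omega$, let $\mathrm{TV}_\Gamma$ be the total variation distance between marginals on $\Gamma$. The sites of $\Gamma$ may be arbitrarily far apart.

**Theorem II.1.** *Law generated by local RGFM.—* There are $C_0,c>0$, depending only on $d$ and $\theta_\pm$, such that the following holds whenever

$$
R\ge C_0\ln\big(|\Gamma|\ln(nL)\big). \tag{7}
$$

(i) If $\ln n\le I_{\min}-R^{(d+1)/2}$, then

$$
\mathbb E\,\mathrm{TV}_\Gamma(p^{\rm loc},p^{\rm emp}_{s_0})\le e^{-cR}. \tag{8}
$$

(ii) If $\ln n\ge I_{\max}+R^{(d+1)/2}$, then

$$
\mathbb E\,\mathrm{TV}_\Gamma(p^{\rm loc},p_{s_0})\le e^{-cR}. \tag{9}
$$

The expectations are over the training set.

**Theorem II.2.** *Value of the patch information.—* Let $R\ge C_0\ln\ln L$ and $1\le s\le s_1$. Then $cR^d\le I_s\le CR^d$. For each $\delta>0$, if $s$ and $R$ exceed constants that depend only on $\delta$, $d$, and $\theta_\pm$, then

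$$
(1-\delta)\,i_d(\theta_-)\le\frac{I_s}{(2R)^d}\le(1+\delta)\,i_d(\theta_+),\qquad
i_d(\theta)=\frac12\int_{\mathbb R^d}\frac{d^dk}{(2\pi)^d}\ln\left(1+\frac{\theta}{e^{k^2}-1}\right). \tag{10}
$$

Since $R^{(d+1)/2}=o(R^d)$, the two theorems combine as follows.

**Corollary II.3.** *Sharp threshold for the free field.—* Let $p=\mathcal N(0,\theta\omega^{-1})$ and $\delta>0$. Assume Eq. (7), and let $s_0$ and $R$ exceed constants that depend only on $\delta$, $d$, and $\theta$. Then Eq. (8) holds for $\ln n\le(1-\delta)i_d(\theta)(2R)^d$, and Eq. (9) holds for $\ln n\ge(1+\delta)i_d(\theta)(2R)^d$.

Expanding $-\ln(1-e^{-k^2})$ gives $i_d(1)=\tfrac12(4\pi)^{-d/2}\zeta(1+d/2)$. For $d=2$ and $\theta=1$, the threshold is therefore $\ln n=\pi R^2/12$.

*Remark.* Two regimes are worth recording. Both apply to every distribution in Assumption II.1 and every $s_0\in[1,s_1]$.

- With $R=C\ln L$ we may take $\Gamma=\Omega$. The entire output is then a noised training example for all $n\le\exp[c(\ln L)^d]$.
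- With $R=C\ln\ln L$, a training set of size $\exp[C'(\ln\ln L)^d]$ gives the correct joint law of any $\ln L$ sites.

## III. Local approximability of marginals

At scale $s$, an output site is influenced mainly by nearby patches. In units of $\sqrt s$, this region has the same size at every scale, like the causal cone of entanglement renormalization [15]. We now make this quantitative. For infinite data, the conclusion is the following.

**Theorem III.1.** *Locality theorem for marginals.—* Let $R\ge C_0\ln(|\Gamma|\ln L)$. Run Eq. (3) with drift $\hat b^p$ from $p_{s_1}$, and let $p^{\rm pop}$ be the law at $s_0$. Then $D_{\rm KL}(p_{s_0}|_\Gamma\,\|\,p^{\rm pop}|_\Gamma)\le e^{-cR}$.

The propositions leading to this theorem also cover finite data. From here on, $1\le s\le s_1$ and $R\ge C_0$.

### A. Causal-cone bound

Put $l=2R\sqrt s$ and $\mathsf e_z(f)=\sum_{e\ni z}(\nabla_ef)^2+f_z^2/s$. For $M\ge1$, we call a drift $\hat b$ *$M$-regular* if, for all $s,x,\phi,f$,

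$$
|\hat b_x(\phi+f)-\hat b_x(\phi)|^2\le\frac{M}{s\,l^d}\sum_{|z-x|\le l}\mathsf e_z(f). \tag{11}
$$

The gradient terms accommodate lattice-scale effects at the edge of a patch. They will be absorbed by the dissipation in Eq. (3).

**Proposition III.2.** *Causal-cone bound.—* Let $X$ and $\hat X$ solve Eq. (3) with drifts $b$ and $\hat b$, starting from the same law at $s_1$. Suppose that $\hat b$ is $M$-regular, and put

$$
\varepsilon_{s,x}=s^{1+d/2}\,\mathbb E|b_x(X_s)-\hat b_x(X_s)|^2.
$$

There are weights $\pi_{s,x}>0$, depending only on $d,\Gamma,M,R,L$, such that

$$
D_{\rm KL}\big(X_{s_0}|_\Gamma\,\big\|\,\hat X_{s_0}|_\Gamma\big)\le\int_{s_0}^{s_1}\sum_x\pi_{s,x}\varepsilon_{s,x}\,ds,
\qquad
\int_{s_0}^{s_1}\sum_x\pi_{s,x}\,ds\le C|\Gamma|(MR\ln L)^{d+1}. \tag{12}
$$

*Proof.* We use a coupling by change of measure, a device also applied to marginals in Ref. [10]. For a number $D\ge1$ chosen below, define the cone $\mathcal C_s=\{x:\operatorname{dist}(x,\Gamma)\le Dl\}$. Split $b(X)-\hat b(X)=F^{\rm in}+F^{\rm out}$ into its parts inside and outside $\mathcal C_s$.

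Let $f$ vanish initially, and let it vanish on $\Gamma$ at all times. Off $\Gamma$, let it solve the Lipschitz ODE

$$
\frac{df}{du}=G+F^{\rm out},\qquad G=-\tfrac12\omega f+\hat b(X)-\hat b(X-f).
$$

Then $Y=X-f$ agrees with $X$ on $\Gamma$. It solves Eq. (3) with drift $\hat b$ and the additional adapted drift $F^{\rm in}+1_\Gamma G$. The solution of the $\hat b$ equation is a measurable function of its initial value and driving path. Lemma A.2 and data processing therefore give

$$
D_{\rm KL}\le\mathbb E\int\left(\|F^{\rm in}\|_2^2+\|1_\Gamma G\|_2^2\right)ds. \tag{13}
$$

To bound $G$, use the weight $w_x=e^{-\operatorname{dist}(x,\Gamma)/l}$. It is nonincreasing in $u$, because $l$ shrinks during generation. Put

$$
\mathcal E=\sum_xw_xf_x^2,\qquad \mathcal D=\sum_xw_x\sum_{e\ni x}(\nabla_ef)^2.
$$

Since $|\nabla_ew|\le Cw_x/l$ for $e\ni x$, summation by parts gives $\langle wf,\omega f\rangle\ge c\mathcal D-C\mathcal E/s$. The weight changes by a bounded factor over a distance $l$, so Eq. (11) gives

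$$
\sum_xw_x|\hat b_x(X)-\hat b_x(Y)|^2\le\frac{CM}{s}\left(\mathcal D+\frac{\mathcal E}{s}\right).
$$

Finally, $w\le e^{-D}$ outside the cone, and the sites of $\Gamma$ do not contribute to $d\mathcal E/du$. Young's inequality now yields

$$
\frac{d\mathcal E}{du}\le-c\mathcal D+\frac{C\mathcal E}{s}+C\sqrt{\frac{M\mathcal E}{s}\Big(\mathcal D+\frac{\mathcal E}{s}\Big)}+se^{-D}\|F^{\rm out}\|_2^2
\le\frac{CM}{s}\mathcal E+se^{-D}\|F^{\rm out}\|_2^2. \tag{14}
$$

We have $\int ds/s\le2\ln L$. Moreover, $\|1_\Gamma G\|_2^2\le CM\mathcal E$, because $\mathcal D\le C\mathcal E$ and $s\ge1$. Grönwall's inequality gives

$$
\int\|1_\Gamma G\|_2^2\,ds\le L^{C_1M}e^{-D}\int\|F^{\rm out}\|_2^2\,ds
$$

for a constant $C_1$. Choose $D=(C_1M+d)\ln L$ and $\pi_{s,x}=s^{-1-d/2}(1_{x\in\mathcal C_s}+L^{-d})$. The first bound in Eq. (12) follows from Eq. (13). The second follows from $|\mathcal C_s|\le C|\Gamma|(DR)^ds^{d/2}$. $\square$

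### B. Regularity and accuracy of the local drifts

We measure the size of a configuration by

$$
h(\sigma)=1+\sup_{1/2\le s\le L^2}s^{(d-2)/4}\left(\|P_s\sigma\|_\infty+\sqrt s\,\|\nabla P_s\sigma\|_\infty\right). \tag{15}
$$

Put $\mathcal K=R\ln(nL)$, and let $\mathcal G$ be the event that $h(\sigma^j)\le\mathcal K$ for all $j\le n$.

**Proposition III.3.** *Size of the examples.—* We have $\|h\|_{L_4(p)}\le C\ln L$ and $\mathbb P(\mathcal G^c)\le e^{-R}$. Moreover,

$$
\|\omega P\sigma\|_\infty+\|W\sigma\|_\infty\le Ch(\sigma)\,s^{-(d+2)/4}. \tag{16}
$$

*Proof.* The semigroup $P_s$ contracts the sup-norm and commutes with $\nabla$. Up to a constant, we may therefore restrict Eq. (15) to dyadic $s$. This leaves at most $CL^{d+1}$ linear functionals of $\sigma$. By Lemma A.1(c) and Eq. (A2), each is sub-Gaussian with variance parameter $C\ln L$. Hence

$$
\mathbb P(h>1+t)\le CL^{d+1}e^{-ct^2/\ln L},
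$$

which gives the first two claims. Both $\omega P$ and $W$ have the form $s^{-1}F(s\omega)P_{s/2}$ with $F$ as in Lemma A.3. This gives Eq. (16). $\square$

**Proposition III.4.** *Regularity.—* On $\mathcal G$, the drift $\hat b^{\rm emp}$ is $CR^{3d}\mathcal K^4$-regular. The drift $\hat b^p$ is $CR^{3d}(\ln L)^4$-regular.

*Proof.* For any positive definite $A$, with principal submatrix $A_{UU}$,

$$
\langle f_U,(A_{UU})^{-1}f_U\rangle=\min\{\langle g,A^{-1}g\rangle:g=f\text{ on }U\}. \tag{17}
$$

For $A=N$, we denote this quantity by $\|f\|_U^2$ and the corresponding inner product by $\langle\cdot,\cdot\rangle_U$. The minimizer is $\tilde f=N_{\Omega U}(N_{UU})^{-1}f_U$. Testing with $g=\chi f$, where $\chi=(1-\operatorname{dist}(\cdot,U)/\sqrt s)_+$, and using $m^2\le1/s$, we obtain

$$
\|f\|_U^2\le C\sum_{|z-x|\le l}\mathsf e_z(f),\qquad\text{and hence}\qquad\|P\sigma\|_U\le CR^{d/2}h(\sigma). \tag{18}
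$$

Define the linear functionals

$$
\lambda_x(f)=\big((N_{UU})^{-1}f_U\big)_x-(\omega f)_x,\qquad a_x(\sigma)=(\omega P\sigma)_x+\lambda_x(P\sigma).
$$

The marginal $q_s(\phi_U)$ is a mixture of Gaussians with covariance $N_{UU}$. Its score is the conditional expectation of the full score, so

$$
\hat b^q_x=-\lambda_x(\phi)+\mathbb E_q[a_x(\sigma)\mid\phi_U]. \tag{19}
$$

All neighbors of $x$ lie in $U$, and $N^{-1}=\omega+Q$. Therefore $\lambda_x(f)=(Q\tilde f)_x$. Lemma A.3 gives $\|Q(x,\cdot)\|_2\le Cs^{-1-d/4}$, and $N^{-1}\succeq1/s$ gives $\|\tilde f\|_2\le\sqrt s\,\|f\|_U$. With Eqs. (16) and (18), this yields

$$
|\lambda_x(f)|\le Cs^{-(d+2)/4}\|f\|_U,\qquad|a_x(\sigma)|\le CR^{d/2}h(\sigma)\,s^{-(d+2)/4}. \tag{20}
$$

The derivative of Eq. (19) in the direction $f$ is

$$
-\lambda_x(f)+\operatorname{Cov}_q\big(a_x(\sigma),\langle f,P\sigma\rangle_U\bigm|\phi_U\big).
$$

For $q=p^{\rm emp}$, on $\mathcal G$, its absolute value is at most $CR^d\mathcal K^2s^{-(d+2)/4}\|f\|_U$. Together with Eq. (18), this gives Eq. (11).

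For $q=p$, the posterior action has Hessian at least $\omega/\theta_+$. By Lemma A.1(a), the conditional variance of a linear functional is at most its variance under $\mathcal N(0,\theta_+\omega^{-1})$. Proposition III.3 applies to this free field. The same bound therefore holds with $C\ln L$ in place of $\mathcal K$. $\square$

**Proposition III.5.** *Local approximation error.—* We have

$$
\mathbb E_{p_s}|b^p_x-\hat b^p_x|^2\le Ce^{-cR}s^{-1-d/2}\ln L. \tag{21}
$$

This is an application of the Helffer–Sjöstrand representation [16,17] and the Combes–Thomas estimate [18]. The details are in Appendix B1.

*Proof of Theorem III.1.* Propositions III.2, III.4, and III.5 bound the divergence by $|\Gamma|(R\ln L)^Ce^{-cR}$. For large $C_0$, this is at most $e^{-cR/2}$. $\square$

## IV. Memorization and generalization

### A. Information carried by a patch

Let $I_s^\theta$ denote the patch information of the free field $\mathcal N(0,\theta\omega^{-1})$. The next two propositions are proved in Appendices B2 and B3. A patch contains about $(2R)^ds^{d/2}$ lattice sites, so it is essential that both estimates are uniform in $s$.

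**Proposition IV.1.** *Concentration.—* We have $I_s^{\theta_-}\le I_s\le I_s^{\theta_+}$, and for $|t|\le c$,

$$
\ln\mathbb E\,e^{t(\iota-I_s)}\le Ct^2I_s^{\theta_+}. \tag{22}
$$

**Proposition IV.2.** *Free-field information.—* Let $R\ge C_0\ln\ln L$ and $\theta\in[\theta_-,\theta_+]$. Then

$$
I_s^\theta=(2R)^d\,\bar\imath+O(R^{d-1/2}),\qquad
\bar\imath=\frac{s^{d/2}}{2L^d}\sum_k\ln\left(1+\frac{\theta}{e^{s\omega(k)}-1}\right), \tag{23}
$$

where the sum runs over lattice wavenumbers. Moreover, $c\le\bar\imath\le C$, and $\bar\imath\to i_d(\theta)$ as $s,R\to\infty$, uniformly in $L$.

*Proof of Theorem II.2.* Apply Proposition IV.2 to both sides of $I_s^{\theta_-}\le I_s\le I_s^{\theta_+}$. $\square$

Taking $t=\pm c'R^{(1-d)/2}$ in Eq. (22), with $c'$ small, also gives

$$
\mathbb P\left(|\iota-I_s|\ge\tfrac12R^{(d+1)/2}\right)\le2e^{-cR}. \tag{24}
$$

### B. Drift errors on the two sides of the threshold

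**Proposition IV.3.** *Small training sets.—* Under the hypotheses of Theorem II.1(i), for $s\in[s_0,s_1]$,

$$
\mathbb E\Big[1_{\mathcal G}\,\mathbb E_{\phi\sim p_s^{\rm emp}}|b_x^{\rm emp}-\hat b_x^{\rm emp}|^2\Big]\le C\mathcal K^2e^{-cR}s^{-1-d/2}.
$$

*Proof.* Write $\phi=P\sigma^J+\xi$ with $J$ uniform, and put $\gamma=I_s-\frac12R^{(d+1)/2}$. Define a decoder as follows. If exactly one $j$ satisfies $\iota(\sigma^j,\phi_U)>\gamma$, let $\hat J$ be this index. Otherwise let $\hat J=0$, and set $\sigma^0=0$.

The pair $(\sigma^J,\phi)$ has the joint law of Definition II.2. For $j\ne J$, the example $\sigma^j$ is independent of $\phi$, so $\mathbb E\,e^{\iota(\sigma^j,\phi_U)}=1$. Markov's inequality and Eq. (24) give

$$
\mathbb P(\hat J\ne J)\le\mathbb P(\iota\le\gamma)+ne^{-\gamma}\le Ce^{-cR}. \tag{25}
$$

Now fix the training set. By Eq. (2), $b_x^{\rm emp}$ is the conditional expectation of $Z=(W\sigma^J-Q\phi)_x$ given $\phi$. The quantity $g=(W\sigma^{\hat J}-Q1_U\phi)_x$ depends only on $\phi_U$. Since $\hat b_x^{\rm emp}$ is the best approximation of $b_x^{\rm emp}$ by such functions, Jensen's inequality bounds the error by $\mathbb E|Z-g|^2$. We have

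$$
Z-g=\big(W(\sigma^J-\sigma^{\hat J})\big)_x-(Q1_{U^c}P\sigma^J)_x-(Q1_{U^c}\xi)_x.
$$

On $\mathcal G$, the first term is at most $C\mathcal Ks^{-(d+2)/4}1_{\hat J\ne J}$ in absolute value, by Eq. (16). The second is at most $C\mathcal Ke^{-cR}s^{-(d+2)/4}$, by Lemma A.3 and Eq. (15). The third has variance at most $s\|1_{U^c}Q(x,\cdot)\|_2^2\le Ce^{-cR}s^{-1-d/2}$. Averaging over the training set and using Eq. (25) completes the proof. $\square$

**Proposition IV.4.** *Large training sets.—* Under the hypotheses of Theorem II.1(ii), for $s\in[s_0,s_1]$,

$$
\mathbb E\Big[1_{\mathcal G}\,\mathbb E_{\phi\sim p_s}|\hat b_x^{\rm emp}-\hat b_x^p|^2\Big]\le CR^d\mathcal K^2e^{-cR}s^{-1-d/2}.
$$

In addition, $\mathbb E\,\mathrm{TV}_\Omega(p^{\rm emp}_{s_1},p_{s_1})\le Ce^{-cR}$.

*Proof.* Here $\phi$ is independent of the training set. For a function $g(\sigma)$, define

$$
T_g=\frac1n\sum_je^{\iota(\sigma^j,\phi_U)}g(\sigma^j),\qquad\bar g=\mathbb E_p[g(\sigma)\mid\phi_U].
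$$

Given $\phi$, the summands are independent with mean $\bar g$. Following Ref. [14], split each according to whether $\iota\le\gamma$, where now $\gamma=I_s+\frac12R^{(d+1)/2}$.

Multiplication by $e^\iota$ turns the product law into the joint law. The part of $T_g$ with $\iota\le\gamma$ therefore has mean conditional variance at most $e^\gamma\|g\|_{L_2(p)}^2/n$. The remaining part has mean absolute value at most $\|g\|_{L_2(p)}\mathbb P(\iota>\gamma)^{1/2}$. By Eq. (24),

$$
\mathbb E|T_g-\bar g|\le\|g\|_{L_2(p)}\left(\sqrt{e^\gamma/n}+2\,\mathbb P(\iota>\gamma)^{1/2}\right)\le Ce^{-cR}\|g\|_{L_2(p)}. \tag{26}
$$

At $s=s_1$ we have $T_1=p^{\rm emp}_{s_1}(\phi)/p_{s_1}(\phi)$. This proves the second claim.

For the first, write $a=a_x$. By Eq. (19), the drift difference is $Z=T_a/T_1-\bar a$. Put $\kappa=CR^{d/2}\mathcal Ks^{-(d+2)/4}$. By Eq. (20) and Proposition III.3, $\|a\|_{L_4(p)}\le\kappa$, and $|T_a/T_1|\le\kappa$ on $\mathcal G$. On this event,

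$$
|Z|\le|T_a-\bar a|+\kappa|T_1-1|.
$$

Thus $\mathbb E[1_{\mathcal G}|Z|]\le C\kappa e^{-cR}$, while $\mathbb E[1_{\mathcal G}Z^4]\le C\kappa^4$. The claim follows from the Hölder inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ with $Y=1_{\mathcal G}Z$. $\square$

### C. Law of the generated samples

*Proof of Theorem II.1.* Condition on a training set in $\mathcal G$. We apply Proposition III.2 with $\hat b=\hat b^{\rm emp}$ and $M=CR^{3d}\mathcal K^4$. The weights $\pi_{s,x}$ do not depend on the training set, and their total mass is at most $|\Gamma|\mathcal K^C$.

For (i), let $X$ be the exact reverse diffusion of $p^{\rm emp}$. Its initial law is that of the sampler, and Proposition IV.3 bounds $\mathbb E[1_{\mathcal G}\varepsilon_{s,x}]$.

For (ii), first replace the initial law of the sampler by $p_{s_1}$. By Proposition IV.4, this costs at most $Ce^{-cR}$ in expected total variation. Let $X$ be the exact reverse diffusion of $p$. Propositions III.5 and IV.4 together bound $\mathbb E[1_{\mathcal G}\varepsilon_{s,x}]$.

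In both cases we obtain $\mathbb E[1_{\mathcal G}D_{\rm KL}]\le|\Gamma|\mathcal K^Ce^{-cR}$. By the Pinsker and Jensen inequalities, the expected total variation is at most

$$
\mathbb P(\mathcal G^c)+Ce^{-cR}+\big(|\Gamma|\mathcal K^Ce^{-cR}\big)^{1/2}.
$$

Equation (7) implies $|\Gamma|\mathcal K^C\le R^Ce^{CR/C_0}$. Taking $C_0$ large and decreasing $c$ completes the proof. $\square$

*Remark 1.* In regime (i), the output is not a mosaic, even when $R\ll\ln L$. Suppose that Eq. (7) holds with $|\Gamma|=2|U_{s_0}|$. Apply the decoder to every patch of the output, and let $\nu_j$ be the fraction of patches decoded as example $j\ge1$. By Eqs. (8) and (25), any two patches give the same nonzero index with probability at least $1-Ce^{-cR}$. Hence

$$
\mathbb E\max_j\nu_j\ge\mathbb E\sum_j\nu_j^2\ge1-Ce^{-cR}.
$$

*Remark 2.* The conclusions (8) and (9) exclude each other on moderately large windows. Let $\Gamma$ be a cube of radius $R'\sqrt{s_0}\le L/2$, with $R'\ge\max\{R,C(\ln n)^{1/d}\}$, and use the decoder for this cube. By Theorem II.2 and Eq. (25), it returns a nonzero index with probability at least $1-Ce^{-cR}$ under $p^{\rm emp}_{s_0}$. Under $p_{s_0}$, it does so with probability at most $ne^{-\gamma}\le e^{-cR}$.

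## V. Discussion

For the fields studied here, the mechanism that makes RGFM globally coherent can also transmit the identity of a training example. The example is selected while one patch still covers the system, and patches at finer scales recover it from their own data. Because a patch carries comparable information at all scales, a training set large enough to prevent this at one scale is, up to a constant factor in $\ln n$, large enough at all of them. The buffer width thus has an upper limit as well as a sufficient lower one: few-site marginals are learned without copying in the range $\ln\ln(nL)\ll R\ll(\ln n)^{1/d}$.

The theorems concern the exact minimizer of the objective, with a separate predictor at each position. A trained network may generalize for additional reasons. We treat the SDE sampler in continuous time without site decimation, and we stop at a cutoff $s_0\ge1$. The ODE sampler and weight sharing are not covered.

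Two quantitative questions remain open. For non-Gaussian $V$, we locate the threshold only between $i_d(\theta_-)$ and $i_d(\theta_+)$. Homogenization [17] suggests that the true constant is $i_d$ evaluated at the effective stiffness. We have also not shown that $R\gtrsim\ln\ln L$ is necessary.

## Appendix A: Mathematical lemmas

We call a random vector $Z$ *$A$-sub-Gaussian* if $\mathbb E\,e^{\langle f,Z\rangle}\le e^{\langle f,Af\rangle/2}$ for all $f$. Averaging this inequality over a Gaussian $f$ gives, for $G\succeq0$ and $\lambda\ge0$ with $2\lambda G\prec A^{-1}$,

$$
\mathbb E\,e^{\lambda\langle Z,GZ\rangle}\le\det(1-2\lambda GA)^{-1/2}. \tag{A1}
$$

**Lemma A.1.** *Uniformly log-concave measures.—* Let $Z$ have density $e^{-\psi}$ with $A_+^{-1}\preceq\operatorname{Hess}\psi\preceq A_-^{-1}$. Let $F$ be smooth and integrable.

(a) $\operatorname{Var}F\le\mathbb E\langle\nabla F,A_+\nabla F\rangle$ and $A_-\preceq\operatorname{Cov}Z\preceq A_+$ (Brascamp–Lieb and Cramér–Rao inequalities [19,20]).

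(b) The entropy of $Z$ lies between those of $\mathcal N(0,A_-)$ and $\mathcal N(0,A_+)$ (Stam's inequality and maximum entropy [20]).

(c) $Z-\mathbb EZ$ is $A_+$-sub-Gaussian, and $\mathbb E\,e^{F-\mathbb EF}\le\mathbb E\,e^{\langle\nabla F,A_+\nabla F\rangle}$. Both follow from the Bakry–Émery log-Sobolev inequality [21,22].

(d) $(\operatorname{Cov}Z)f=\mathbb Ev$, where $v=(\mathcal L+\operatorname{Hess}\psi)^{-1}f$. Here $\mathcal L=-\Delta+\nabla\psi\cdot\nabla$ is nonnegative on $L_2(e^{-\psi})$ and acts on each component separately [16,17].

**Lemma A.2.** *Entropy of a drift [23].—* If $\mathsf B$ is a Brownian motion and $v$ is adapted to its underlying filtration, the law of $\mathsf B+\int v\,du$ has relative entropy at most $\frac12\mathbb E\int\|v\|_2^2\,du$ with respect to Wiener measure. The same holds conditionally on the initial $\sigma$-field.

**Lemma A.3.** *Kernel bounds.—* For $t>0$ and $s\ge1/2$,

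$$
e^{-t\omega}(0,0)\le Ct^{-d/2}e^{-t/2L^2},\qquad(e^{-s\omega}\omega^{-1})(0,0)\le Cs^{1-d/2}\ln L. \tag{A2}
$$

A field with covariance $e^{-t\omega}\omega^{-1}$ has gradient variance at most $e^{-t\omega}(0,0)$.

Next, let $F$ be holomorphic near the sector $\{|\operatorname{Im}z|\le1+\operatorname{Re}z\}$, with $|F(z)|\le Ce^{-c\operatorname{Re}z}$ there. For $1\le s\le L^2$,

$$
|F(s\omega)(x,z)|\le Cs^{-d/2}e^{-c|x-z|/\sqrt s}. \tag{A3}
$$

In particular, this applies to $sQ$ and $sW$.

*Proof.* The symbol of $\omega$ is $\omega(k)=m^2+\sum_i(2-2\cos k_i)$. Summing over modes gives $e^{-t\omega}(0,0)\le C(t^{-d/2}+L^{-d})e^{-t/L^2}$. This implies the first bound in Eq. (A2), and integration over $t\ge s$ gives the second. The gradient bound follows from $|1-e^{ik_i}|^2\le\omega(k)$.

For Eq. (A3), work first on $\mathbb Z^d$. Shift the Fourier contour by $\pm i/(4\sqrt s)$ in the coordinate where $x-z$ is largest. The shifted value of $s\omega$ has real part at least $s\omega(k)-\frac18$ and imaginary part at most $\frac34\sqrt{s\omega(k)}$ in absolute value. It therefore stays in the sector. The kernel is then at most $Ce^{-|x-z|/4\sqrt s}\int e^{-cs\omega(k)}d^dk$, which has the stated form. Since $\sqrt s\le L$, summing over periodic images changes only the constants. $\square$

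## Appendix B: Proofs deferred from the main text

### 1. Proof of Proposition III.5

Given $\phi$, the posterior of $\sigma$ has action $S(\sigma)+\frac12\langle\sigma,Q\sigma\rangle-\langle W\phi,\sigma\rangle$. Its Hessian satisfies $\mathcal H\succeq cN^{-1}\succeq c/s$.

Let $\rho_z=e^{\kappa|z-x|/\sqrt s}$ with $\kappa>0$ small. The off-diagonal entries of $\operatorname{Hess}S$ are bounded and connect only nearest neighbors. By symmetry of $\mathcal H$ and Eq. (A3),

$$
\big|\langle g,(\rho\mathcal H\rho^{-1}-\mathcal H)g\rangle\big|
\le\|g\|_2^2\,\max_y\sum_z|\mathcal H(y,z)|\left(\cosh\frac{\kappa|y-z|}{\sqrt s}-1\right)
\le\frac{C\kappa^2}{s}\|g\|_2^2.
$$

Fix $\kappa$ so small that $\langle g,\rho\mathcal H\rho^{-1}g\rangle\ge c\|g\|_2^2/2s$. Test the equation $(\mathcal L+\mathcal H)v=f$ of Lemma A.1(d) against $\rho^2v$. Since $\mathcal L$ is nonnegative and commutes with $\rho$, we obtain

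$$
\|\rho\operatorname{Cov}(\sigma\mid\phi)f\|_2\le Cs\|\rho f\|_2.
$$

By Eq. (2), $\nabla b_x^p=-Q\delta_x+W\operatorname{Cov}(\sigma\mid\phi)W\delta_x$. Equation (A3) gives $\|\rho W\rho^{-1}\|\le C/s$ and $\|\rho Q\delta_x\|_2+\|\rho W\delta_x\|_2\le Cs^{-1-d/4}$. Hence $\|\rho\nabla b_x^p\|_2\le Cs^{-1-d/4}$, uniformly in $\phi$. For $g=1_{U^c}\nabla b_x^p$, it follows that

$$
\|g\|_2\le Ce^{-cR}s^{-1-d/4},\qquad\|g\|_1\le Ce^{-cR}s^{-1}. \tag{B1}
$$

Lemma A.1(a) also gives

$$
\operatorname{Hess}(-\ln p_s)\succeq N^{-1}-W(\omega/\theta_++Q)^{-1}W=(N+\theta_+P^2\omega^{-1})^{-1}\succeq c\,\omega.
$$

Apply Lemma A.1(a) to the law of $\phi_{U^c}$ given $\phi_U$, and use $(\omega_{U^cU^c})^{-1}\preceq(\omega^{-1})_{U^cU^c}$. Since $\omega^{-1}=N+P^2\omega^{-1}$, Eq. (A2) yields

$$
\mathbb E\operatorname{Var}(b_x^p\mid\phi_U)\le C\,\mathbb E\langle g,\omega^{-1}g\rangle\le C\,\mathbb E\left[s\|g\|_2^2+s^{1-d/2}\ln L\,\|g\|_1^2\right].
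$$

Equation (B1) now proves Eq. (21). $\square$

### 2. Proof of Proposition IV.1

Whiten the observation by writing $y=T\sigma+g$, where $T\sigma=(N_{UU})^{-1/2}(P\sigma)_U$ and $g$ is standard normal. Put $B=T\omega^{-1}T^*$, so that $I_s^\theta=\frac12\ln\det(1+\theta B)$.

Let $e^{-\psi}$ be the density of $y$. Then $\nabla\psi=y-\mathbb E[T\sigma\mid y]$ and $\operatorname{Hess}\psi=1-\operatorname{Cov}(T\sigma\mid y)$. The posterior Hessian lies between $\omega/\theta_++T^*T$ and $\omega/\theta_-+T^*T$. Moreover,

$$
T(\omega/\theta+T^*T)^{-1}T^*=\theta B(1+\theta B)^{-1}.
$$

Lemma A.1(a) therefore gives

$$
(1+\theta_+B)^{-1}\preceq\operatorname{Hess}\psi\preceq(1+\theta_-B)^{-1}. \tag{B2}
$$

The information $I_s$ is the entropy of $y$ minus that of $g$. Lemma A.1(b) thus proves the first claim.

Up to a constant, $\iota=\psi(T\sigma+g)-\frac12\|g\|_2^2$. Hence

$$
\nabla_\sigma\iota=T^*\nabla\psi,\qquad\nabla_g\iota=Z:=T\sigma-\mathbb E[T\sigma\mid y].
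$$

By Lemma A.1(c), applied to the posterior, $Z$ is $B_1$-sub-Gaussian with $B_1=\theta_+B(1+\theta_+B)^{-1}$. The vector $\nabla\psi(y)$ is $(1+\theta_-B)^{-1}$-sub-Gaussian. To see this, integrate over $y$ the following consequence of Eq. (B2):

$$
e^{-\psi(y-f)}\ge e^{-\psi(y)}\exp\left[\langle f,\nabla\psi(y)\rangle-\tfrac12\langle f,(1+\theta_-B)^{-1}f\rangle\right].
$$

Now apply Lemma A.1(c) to the pair $(\sigma,g)$, followed by the Cauchy–Schwarz inequality and Eq. (A1). With $B_2=\theta_+B(1+\theta_-B)^{-1}\preceq(\theta_+/\theta_-)B_1$, we obtain

$$
\mathbb E\,e^{t(\iota-I_s)}\le\mathbb E\,e^{t^2\|Z\|_2^2+t^2\theta_+\langle\nabla\psi,B\nabla\psi\rangle}\le\prod_{i=1,2}\det(1-4t^2B_i)^{-1/4}\le e^{Ct^2\operatorname{tr}B_1}
$$

for $|t|\le c$. Finally, $\operatorname{tr}B_1\le\ln\det(1+\theta_+B)=2I_s^{\theta_+}$. $\square$

### 3. Proof of Proposition IV.2

This is a Szegő-type estimate. Put $\beta=\theta/(e^{s\omega}-1)$, $F=\ln(1+\beta)$, and $\Sigma=N\beta=\theta e^{-s\omega}/\omega$. Let $\varphi_k$ be the normalized plane waves. Note that $|U|=(2R)^ds^{d/2}(1+O(1/R))$.

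*The mode sum.* The quantity $\bar\imath$ is a Riemann sum in $\sqrt s\,k$ with mesh $2\pi\sqrt s/L\le\pi/R$. We have $c|k|^2\le\omega(k)-m^2\le|k|^2$ and $sm^2\le R^{-2}$. The terms with $k\ne0$ are therefore dominated by a fixed integrable, radially decreasing function of $\sqrt s\,k$, even after multiplication by $1+s\omega$. The zero mode contributes at most $(\sqrt s/L)^d\ln(1+\theta L^2/s)=O(1/R)$. Also, $F\ge c$ for $|k|\le s^{-1/2}$. These facts give the stated bounds and limit for $\bar\imath$, together with

$$
\frac{|U|}{L^d}\sum_k(1+s\omega(k))F(k)\le CR^d. \tag{B3}
$$

*Lower bound.* Let $\Pi$ be the orthogonal projection onto $N^{1/2}\mathbb R^U$. Jensen's inequality in an eigenbasis of $\Pi\beta\Pi$ gives

$$
2I_s^\theta=\operatorname{tr}\ln(1+\Pi\beta\Pi)\ge\operatorname{tr}\Pi F=\sum_kF(k)N(k)\|\varphi_k\|_U^2.
$$

The kernel of $N=\int_0^se^{-t\omega}dt$ is nonnegative, with first moment at most $Cs^{3/2}$. Hence $\sum_{y\in U,z\notin U}N(y,z)\le C|U|s/R$, and

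$$
\langle1_U\varphi_k,N1_U\varphi_k\rangle\le\frac{|U|}{L^d}\left(N(k)+\frac{Cs}{R}\right).
$$

The Cauchy–Schwarz inequality gives $\|\varphi_k\|_U^2\ge(|U|/L^d)^2/\langle1_U\varphi_k,N1_U\varphi_k\rangle$. Since $s/N(k)\le1+s\omega(k)$, we find

$$
N(k)\|\varphi_k\|_U^2\ge\frac{|U|}{L^d}\left(1-\frac{C(1+s\omega(k))}{R}\right).
$$

With Eq. (B3), this proves the lower bound in Eq. (23).

*Upper bound.* We start from

$$
2I_s^\theta=\int_0^1\operatorname{tr}\left[\big((N+t\Sigma)_{UU}\big)^{-1}\Sigma_{UU}\right]dt. \tag{B4}
$$

In the last factor, split $\Sigma=\Sigma'+\Sigma''$, where $\Sigma''=\theta e^{-R^3s\omega}/\omega$ contains the longest wavelengths.

Since $\Sigma\succeq\Sigma''$, the contribution of $\Sigma''$ is at most $\ln\det(1+(N_{UU})^{-1}\Sigma''_{UU})$. Let $\mu\sim\mathcal N(0,\Sigma'')$, and decompose it into the constant field $\mu_x$ and the remainder $\mu-\mu_x$. Then $\Sigma''$ is at most twice the sum of their covariances. The first covariance has rank one, and we bound the effect of the second by its trace. The contribution is thus at most

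$$
\ln\left(1+2\,\mathbb E\mu_x^2\,\|1\|_U^2\right)+2\,\mathbb E\|\mu-\mu_x\|_U^2.
$$

By Eqs. (18) and (A2), the first term is at most $C\ln(R\ln L)\le CR$. Lemma A.3 gives $\mathbb E(\nabla_e\mu)^2\le C(R^3s)^{-d/2}$. Summing gradients along paths of length $O(R\sqrt s)$ and using Eq. (18), we bound the second term by $CR^{d+2-3d/2}\le CR$.

For $\Sigma'=\theta\int_s^{R^3s}e^{-r\omega}dr$, Lemma A.3 gives $\Sigma'(0,0)\le Cs^{1-d/2}\ln R$ and gradient variance at most $Cs^{-d/2}$. Equation (18) then yields $\operatorname{tr}[(N_{UU})^{-1}\Sigma'_{UU}]\le CR^d\ln R$. The range $t\le1/R$ in Eq. (B4) therefore contributes at most $CR^{d-1}\ln R$.

For $t\ge1/R$, the symbol of $(N+t\Sigma)^{-1}$ is $\alpha(k)=s^{-1}\Psi(s\omega(k))$, where

$$
\Psi(z)=\frac{z}{E(z)},\qquad E(z)=1-(1-t\theta)e^{-z}\ge c\,(t+\min\{z,1\}).
$$

Since $z|E'|+z^2|E''|\le CE$, we have $|\Psi'|+z|\Psi''|\le C/t$. Together with $|\nabla_k\omega|^2\le4\omega$, this bounds all second derivatives of $\alpha$ by $C/t$.

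Take $\chi=(1-\operatorname{dist}(\cdot,U)/\sqrt{Rs})_+$. It satisfies

$$
\|\chi\|_2^2\le|U|(1+CR^{-1/2}),\qquad\|\nabla\chi\|_2^2\le CR^{d-3/2}s^{d/2-1}.
$$

Use $\chi\varphi_k$ as the test function in Eq. (17), and expand $\alpha$ to second order around $k$. The linear term cancels because $|\hat\chi|^2$ is even. We obtain

$$
\big\langle\varphi_k,\big((N+t\Sigma)_{UU}\big)^{-1}\varphi_k\big\rangle\le L^{-d}\left(\|\chi\|_2^2\,\alpha(k)+\frac Ct\|\nabla\chi\|_2^2\right).
$$

Multiply by $\Sigma'(k)$, sum over $k$, and integrate over $t\in[1/R,1]$. Since $\Sigma'\le\Sigma$ and $\int_0^1\alpha(k)\Sigma(k)\,dt=F(k)$, the result is at most

$$
\frac{\|\chi\|_2^2}{L^d}\sum_kF(k)+CR^{d-3/2}(\ln R)^2.
$$

Adding the three contributions and using Eq. (B3) proves the upper bound in Eq. (23). $\square$

## References

[1] K. Masuki and Y. Ashida, Renormalization group flow matching for scalable local generative modeling, arXiv:2608.23696.

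[2] Y. Song et al., Score-based generative modeling through stochastic differential equations, ICLR (2021).

[3] Y. Lipman et al., Flow matching for generative modeling, ICLR (2023).

[4] G. Biroli, T. Bonnaire, V. de Bortoli, and M. Mézard, Dynamical regimes of diffusion models, Nat. Commun. **15**, 9957 (2024).

[5] M. Kamb and S. Ganguli, An analytic theory of creativity in convolutional diffusion models, arXiv:2412.20292.

[6] M. Niedoba, B. Zwartsenberg, K. Murphy, and F. Wood, Towards a mechanistic explanation of diffusion model generalization, ICML (2025).

[7] J. Polchinski, Renormalization and effective Lagrangians, Nucl. Phys. B **231**, 269 (1984).

[8] H. Hunt, M. Kamb, and S. Ganguli, An exact information theory of generalization phase transitions in Bayesian diffusion models, arXiv:2607.08041.

[9] G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich, and X. T. Tong, Localized diffusion models, arXiv:2505.04417.

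[10] From local scores to local laws: Limits and guarantees of temporal locality in video diffusion, arXiv:2612.14941.

[11] A. R. Asadi, Multiscale learning can reduce sample complexity, arXiv:2612.02641.

[12] C. E. Shannon, Certain results in coding theory for noisy channels, Inf. Control **1**, 6 (1957).

[13] T. S. Han and S. Verdú, Approximation theory of output statistics, IEEE Trans. Inf. Theory **39**, 752 (1993).

[14] S. Chatterjee and P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab. **28**, 1099 (2018).

[15] G. Vidal, Class of quantum many-body states that can be efficiently simulated, Phys. Rev. Lett. **101**, 110501 (2008).

[16] B. Helffer and J. Sjöstrand, On the correlation for Kac-like models in the convex case, J. Stat. Phys. **74**, 349 (1994).

[17] A. Naddaf and T. Spencer, On homogenization and scaling limit of some gradient perturbations of a massless free field, Commun. Math. Phys. **183**, 55 (1997).

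[18] J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Commun. Math. Phys. **34**, 251 (1973).

[19] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. **22**, 366 (1976).

[20] A. Dembo, T. M. Cover, and J. A. Thomas, Information theoretic inequalities, IEEE Trans. Inf. Theory **37**, 1501 (1991).

[21] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[22] S. G. Bobkov and F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, J. Funct. Anal. **163**, 1 (1999).

[23] J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. H. Poincaré Probab. Stat. **49**, 885 (2013).
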